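\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{An Elementary Analysis of Accumulative Sub-Sampling\\
for Approximate Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding up several randomly signed sub-sampling matrices compensates for poor
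sampling probabilities without enlarging the sketch. Chen and Yang made this
precise through a spectral norm guarantee for matrix products. Their proof
combines the matrix Bernstein inequality, a martingale tail bound for vectors,
and a four-case computation of a variance matrix. In this paper, we give a short
proof that needs none of these. One counting argument bounds all moments of a
row of the sketch, and one application of Jensen's inequality lets us add the
rows one at a time. No concentration theorem is quoted, and no bad event has to
be removed. The result is also slightly stronger: the stable rank replaces the
ambient dimension inside the logarithms, each of the two thresholds loses a
logarithm in its $1/\varepsilon$ term, and the sizes of the matrices are
unrestricted.
\end{abstract}

\section{Introduction}

Many statistical procedures spend most of their time on products $A^\T B$ of
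matrices with a large number $n$ of rows. \emph{Random projection} replaces such
a product by $A^\T\Pi^\T\Pi B$, where $\Pi\in\R^{d\times n}$ and $d\ll n$.
Sampling rows is a particularly cheap way to do this. However, if the sampling
probabilities are only known to be at least $\beta$ times the ideal ones, the
dimension $d$ has to grow by a factor of $1/\beta$.

\citet{CY} proposed \emph{accumulative sub-sampling}, in which each row of $\Pi$
is a signed sum of $m$ samples. Their main theorem (Theorem~4.1 there) moves the
factor $1/\beta$ from $d$ to the total number of samples $md$. For matrices of
stable rank at most $s$, it says that the spectral error exceeds
$\varepsilon\|A\|\|B\|$ with probability less than $\rho$ as soon as
\begin{equation}\label{eq:CY}
d\ge C\frac{s}{\varepsilon}\log\frac n\rho\,
 \max\Big\{\frac1\varepsilon,\log\frac n\rho\Big\},
\qquad
md\ge C\frac{s}{\beta\varepsilon}\log\frac n\rho\,
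 \max\Big\{\frac1\varepsilon,\log^2\frac n\rho\Big\},
\end{equation}
where $C$ is an absolute constant.

The difficulty is that the $m$ samples in a row occasionally line up, so the
worst-case norm of a row is far too large for the matrix Bernstein inequality.
Chen and Yang therefore prove a vector Bernstein inequality with a Doob
martingale, and use it with a union bound to discard the event that some row is
long. Separately, they compute the variance matrix by dividing its terms into
four cases. They then apply the rectangular matrix Bernstein inequality of
\citet{Tropp12}, which rests on Lieb's concavity theorem. Since that inequality
concerns almost surely bounded summands, a truncation is implicit in this last
step.

\smallskip
\noindent\textbf{Contribution 1: A short proof from first principles.}
We measure the error with a Taylor polynomial of $\cosh-1$. A polynomial
involves only finitely many moments, so rare long rows need no separate
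treatment. A single moment bound (Lemma~\ref{lem:row}) does the work of both the
vector Bernstein inequality and the variance computation. Matrix Bernstein is
replaced by a scalar recursion, which comes from a trace inequality for rank-one
updates (Lemma~\ref{lem:update}). The whole argument takes about two pages and
uses only the triangle, Cauchy--Schwarz, Jensen and Markov inequalities.

\smallskip
\noindent\textbf{Contribution 2: Weaker conditions on $d$ and $md$.}
With no extra work, the proof shows that \eqref{eq:CY} can be relaxed to
\begin{equation}\label{eq:new}
d\ge C\frac{s}{\varepsilon}\log\frac s\rho\,
 \max\Big\{\frac1\varepsilon,1\Big\},
\qquad
md\ge C\frac{s}{\beta\varepsilon}\log\frac s\rho\,
 \max\Big\{\frac1\varepsilon,\log\frac s\rho\Big\}.
\end{equation}
It also dispenses with the standing assumption of \citet{CY} that $s=o(n)$ and
that $A$ and $B$ have polynomially many columns.

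\subsection{Related work}

Two lines of work are relevant: analyses of similar sketches, and techniques for
sums of random matrices.

For ordinary sampling ($m=1$), bounds that depend only on the stable rank go
back to \citet{RV} and \citet{MZ}. For $m>1$, the closest relatives of
accumulative sub-sampling are the leverage score sparsified embeddings of
\citet{LESS}. That paper and \citet{NewtonLESS} also bound the matrix moments of
one row. They do so by integrating a tail estimate derived from the
Hanson--Wright inequality, and then apply a sub-exponential matrix Bernstein
inequality. \citet{Der23} couples a family of sketches that includes the present
one with sub-Gaussian designs. He and \citet{CDDR} obtain subspace embeddings
whose dimension is linear in the rank when the rows are dense enough, a
conclusion that we do not recover. We know of no proof of the full statement
\eqref{eq:CY} other than the original one.

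Unbounded summands can also be handled by general matrix Rosenthal inequalities
\citep{CGT,JMSW}, the latter with dimension-free bounds. These build on the
noncommutative Khintchine or matrix Bernstein inequality, and they still need
estimates of the variance and of the largest summand as inputs.
\citet{Tropp16} gives an elementary treatment of the expected norm.

Several ideas in our proof are borrowed. Symmetrizing a sum of outer products
follows \citet{Rud}. Adding one summand at a time is the method of \citet{AW},
and Lemma~\ref{lem:update} is a polynomial substitute for the Golden--Thompson
inequality that they use. The closest precedent for that lemma is
\citet[Lemma~2.4]{Boe}, who bounds the trace of a word in two positive
semidefinite matrices by the Araki--Lieb--Thirring inequality, and uses this to
compare trace moments of bounded sums with scalar moments. Our
inequality~\eqref{eq:word} is a rank-one analogue of his bound. Removing the
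ambient dimension with a test function that vanishes at zero is an idea from
\citet{HKZ} and \citet{Minsker}. Placing $A$ and $B$ side by side is a standard
reduction, used for example by \citet{CNW}. Finally, the count of pairings in
Lemma~\ref{lem:row} comes from the classical proof of Khintchine's inequality.

\subsection{Paper outline}

Section~\ref{sec:bg} fixes notation. Section~\ref{sec:approach} recalls the
sketch and explains the idea of the proof. Section~\ref{sec:res} states the
guarantee and deduces the theorem of Chen and Yang from it. The two lemmas are
proved in Appendix~\ref{app:facts}, and the guarantee in
Appendix~\ref{app:proof}.

\section{Background and Notations}\label{sec:bg}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of
a matrix, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\preceq$ for the
Loewner order. The column vector $A_{(j)}$ is the $j$-th row of $A$, and
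$[n]=\{1,\dots,n\}$. A \emph{random sign} is uniform on $\{-1,1\}$. A random
vector $z$ is \emph{symmetric} if $-z$ has the same law as $z$.

\smallskip
\noindent\textbf{Stable rank.}
A nonzero matrix $A$ with $n$ rows has stable rank
$s_A=\|A\|_{\rm F}^2/\|A\|^2$. Note that $1\le s_A\le n$.

\smallskip
\noindent\textbf{Approximate matrix multiplication (AMM) property.}
We use the same notion of accuracy as \citet{CY}.

\begin{definition}
A random matrix $\Pi$ has the $(\varepsilon,\rho)$-AMM property for $A,B$ if
\[
\Prob\big\{\|A^\T\Pi^\T\Pi B-A^\T B\|>\varepsilon\|A\|\|B\|\big\}<\rho .
\]
\end{definition}

\section{A Moment Method for Accumulative Sub-Sampling}\label{sec:approach}

We first describe the sketch row by row, and then outline the argument.

\subsection{Connecting the sketch with a sample covariance matrix}

\citet{CY} add $m$ independent randomly signed sub-sampling matrices and divide
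by $\sqrt m$. In terms of rows, their construction reads as follows.

\begin{definition}\label{def:sketch}
For $i\in[d]$ and $k\in[m]$, let $\xi_{ik}$ be a random sign and let $J_{ik}$
equal $j\in[n]$ with probability $p_j$, all independently. An
$(m,d,\{p_j\}_{j=1}^n)$-accumulative sub-sampling matrix $\Pi\in\R^{d\times n}$
has rows
\[
\Pi_{(i)}=\frac1{\sqrt{md}}\sum_{k=1}^m
 \frac{\xi_{ik}}{\sqrt{p_{J_{ik}}}}\,e_{J_{ik}},
\]
where $e_1,\dots,e_n$ is the standard basis of $\R^n$.
\end{definition}

For any matrix $M$ with $n$ rows, we thus have
\begin{equation}\label{eq:rows}
M^\T\Pi^\T\Pi M=\frac1d\sum_{i=1}^d y_iy_i^\T,
\qquad y_i=\sum_{k=1}^m z_{ik},
\qquad z_{ik}=\frac{\xi_{ik}M_{(J_{ik})}}{\sqrt{m\,p_{J_{ik}}}} .
\end{equation}
This is the sample covariance matrix of $d$ independent vectors, each of which
is a sum of independent symmetric vectors.

\subsection{Overview of proof techniques}

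We take $M$ to consist of normalized copies of $A$ and $B$. The covariance $S$
of $y_i$ then satisfies $S\preceq I$ and $\tr S\le s$, and
$\|z_{ik}\|^2\le b:=2s/(\beta m)$. The parameters $\beta$ and $m$ enter only
through $b$, which is why accumulation offsets poor sampling probabilities.

Lemma~\ref{lem:row} gives
\[
\frac{\E(y_iy_i^\T)^r}{r!}\preceq 2^r(s+rb)^{r-1}S .
\]
Because of the term $rb$, these bounds cannot be summed over a full exponential
series. For failure probability $\rho$, however, only powers up to
$q\approx\log(s/\rho)$ matter. We therefore fix an even integer $q\ge2$ and work
with
\begin{equation}\label{eq:phi}
\phi(x)=\frac{x^2}{2!}+\frac{x^4}{4!}+\dots+\frac{x^q}{q!}.
\end{equation}
Lemma~\ref{lem:update} shows that $\tr\phi$ obeys, as an inequality, the
addition rule of $\cosh-1$ under a randomly signed rank-one update. We apply it
once per row and finish with Markov's inequality. The $1/\varepsilon^2$ terms in
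\eqref{eq:new} come from the power $r=2$, and the $1/\varepsilon$ terms make the
higher powers decay geometrically.

\section{Theoretical Results for Accumulative Sub-Sampling}\label{sec:res}

The following guarantee is proved in Appendix~\ref{app:proof}. We have not tried
to optimize the constant.

\begin{theorem}\label{thm:main}
Let $A\in\R^{n\times p_A}$ and $B\in\R^{n\times p_B}$ be nonzero matrices with
stable ranks at most $s$. Let $\varepsilon>0$, $\rho\in(0,1/2)$ and
$\beta\in(0,1]$. Let $\Pi$ be an $(m,d,\{p_j\}_{j=1}^n)$-accumulative
sub-sampling matrix such that, for all $j\in[n]$,
\[
p_j\ge\beta\,\frac{w_j}{w_1+\dots+w_n},
\qquad\text{where}\quad
w_j=\max\bigg\{\frac{\|A_{(j)}\|^2}{\|A\|^2},
 \frac{\|B_{(j)}\|^2}{\|B\|^2}\bigg\}.
\]
If \eqref{eq:new} holds with $C=2^{18}$, then $\Pi$ has the
$(\varepsilon,\rho)$-AMM property for $A,B$.
\end{theorem}

The original theorem follows over its whole range of parameters.

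\begin{corollary}[{\citealp[Theorem~4.1]{CY}}]
Theorem~\ref{thm:main} remains true if \eqref{eq:new} is replaced by
\eqref{eq:CY} with $C=2^{19}$.
\end{corollary}

\begin{proof}
Decreasing $s$ preserves \eqref{eq:CY}, so we may take
$s=\max\{s_A,s_B\}\le n$. Put $\Lambda=\log(n/\rho)$, and note that
$\Lambda>\log2>1/2$. Then $1\le2\Lambda$ and
$\log(s/\rho)\le\Lambda\le2\Lambda^2$, so \eqref{eq:new} holds with $C=2^{18}$.
\end{proof}

\begin{remark}
For $A=B$, the condition on the probabilities becomes
$p_j\ge\beta\|A_{(j)}\|^2/\|A\|_{\rm F}^2$. The one-matrix version of the
theorem, which \citet{CY} use for Nystr\"om approximation and kernel ridge
regression, is therefore covered as well.
\end{remark}

\section{Conclusion}

We have derived the AMM guarantee for accumulative sub-sampling from a moment
bound for one row and a trace inequality for rank-one updates. Using a
polynomial test function removes the need to control the longest row, and it
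gives thresholds that do not depend on the sizes of the matrices.

\appendix

\section{Useful facts: two moment inequalities}\label{app:facts}

\begin{lemma}[Moments of one row]\label{lem:row}
Let $z_1,\dots,z_m$ be independent symmetric random vectors with
$\|z_k\|^2\le b$. Put $y=\sum_kz_k$ and $S=\E\,yy^\T=\sum_k\E\,z_kz_k^\T$, and
suppose that $\tr S\le s$. Then, for every integer $r\ge1$,
\[
\E(yy^\T)^r\preceq 2^r\,r!\,(s+rb)^{r-1}S .
\]
\end{lemma}

\begin{proof}
Fix a vector $u$ and expand
\[
u^\T(yy^\T)^ru=\sum_{k_1,\dots,k_{2r}\in[m]}
 \ip{u}{z_{k_1}}\ip{u}{z_{k_2}}
 \ip{z_{k_3}}{z_{k_4}}\cdots\ip{z_{k_{2r-1}}}{z_{k_{2r}}} .
\]
By symmetry, a term has mean zero unless its tuple is \emph{even}, meaning that
each value occurs in it an even number of times. Write
$\ip{u}{z_k}=c_k\|z_k\|$, with $c_k=0$ if $z_k=0$. Each term is at most
$\frac12(c_{k_1}^2+c_{k_2}^2)\prod_{l=1}^{2r}\|z_{k_l}\|$, and swapping $k_1$
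and $k_2$ shows that the two halves have the same sum over even tuples. Every
even tuple is constant on the pairs of at least one of the
$(2r-1)!!\le2^rr!$ pairings of its $2r$ positions. Giving each pair one index,
starting with the pair that contains position~$1$, we get
\[
\E\,u^\T(yy^\T)^ru
\le\sum_{\text{even tuples}}\E\Big[c_{k_1}^2\prod_{l=1}^{2r}\|z_{k_l}\|\Big]
\le2^rr!\sum_{k_1,\dots,k_r\in[m]}
 \E\Big[\ip{u}{z_{k_1}}^2\prod_{l=2}^r\|z_{k_l}\|^2\Big].
\]
If $r\ge2$, fix $k_1,\dots,k_{r-1}$ and sum over $k_r$. Fewer than $r$ values
repeat an earlier index, and each contributes a factor of at most $b$. By
independence, the other values together contribute a factor of at most
$\sum_k\E\|z_k\|^2\le s$. Removing the last index thus costs a factor of at most
$s+rb$. After $r-1$ such steps, what remains is
$\sum_k\E\ip{u}{z_k}^2=u^\T Su$.
\end{proof}

\begin{lemma}[Rank-one update]\label{lem:update}
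Let $W$ be a fixed symmetric matrix, let $X=xx^\T$ for a fixed vector $x$, and
let $\eta$ be a random sign. The polynomial $\phi$ in \eqref{eq:phi} satisfies
\[
\E\tr\phi(W+\eta X)\le\tr\phi(W)+\tr\phi(X)+\tr\big(\phi(W)\phi(X)\big).
\]
\end{lemma}

\begin{proof}
Write $X=\mu vv^\T$ with $\mu\ge0$ and $\|v\|=1$. For even $h$, expand
$(W+\eta X)^h$ into words in $W$ and $X$. Averaging over $\eta$ leaves the words
with an even number $r$ of letters $X$, and hence an even number $a=h-r$ of
letters $W$. If $r>0$, such a word is a cyclic shift of
$XW^{a_1}\cdots XW^{a_r}$ with $a_l\ge0$ and $\sum_la_l=a$, and
\begin{equation}\label{eq:word}
\tr(XW^{a_1}\cdots XW^{a_r})=\mu^r\prod_{l=1}^rv^\T W^{a_l}v
\le\mu^r\,v^\T W^av=\tr(W^aX^r).
\end{equation}
The inequality is trivial for $a=0$. For $a>0$ it follows from
$|v^\T W^{a_l}v|\le(v^\T W^av)^{a_l/a}$, which is Jensen's inequality in an
eigenbasis of $W$. There are $\binom hr$ words with $r$ letters $X$, so
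\[
\frac{\E\tr(W+\eta X)^h}{h!}
\le\sum_{\substack{a+r=h\\ a,r\ \text{even}}}\frac{\tr(W^aX^r)}{a!\,r!}.
\]
Now sum over $h=2,4,\dots,q$. The terms on the right are nonnegative, so we may
extend the sum to all pairs $(a,r)\ne(0,0)$ of even integers in $[0,q]$. This
gives the claimed bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}
\textbf{Reduction to one matrix.}
Rescale so that $\|A\|=\|B\|=1$, and put $M=[A\ \ B]/\sqrt2$ and $S=M^\T M$.
Then $S\preceq I$ and $\tr S\le s$. Since $\sum_jw_j\le2s$, we also have
$\|M_{(j)}\|^2\le w_j\le2sp_j/\beta$; in particular, rows with $p_j=0$ vanish.
The vectors in \eqref{eq:rows} therefore satisfy
\[
\E\,y_iy_i^\T=S,\qquad\|z_{ik}\|^2\le b:=\frac{2s}{\beta m}.
\]
Let $\Delta=\sum_{i=1}^d(y_iy_i^\T-S)$. The error $A^\T\Pi^\T\Pi B-A^\T B$ is a
block of $2\Delta/d$, so it is enough to show that
$\Prob\{\|\Delta\|>d\varepsilon/2\}<\rho$.

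\smallskip
\noindent\textbf{Parameters.}
Let $q$ be the least even integer larger than $\log(s/\rho)$. As
$\log(s/\rho)>\log2$, we have $2\le q\le4\log(s/\rho)$. Set
\[
t=\frac{32q}{d\varepsilon},\qquad\gamma=16t^2(s+b),\qquad X_i=t\,y_iy_i^\T .
\]
The conditions \eqref{eq:new} with $C=2^{18}$ give
\begin{equation}\label{eq:params}
4t(s+qb)=2^7\,\frac{qs+q^2b}{d\varepsilon}\le2^7\,\frac{4+32}{C}\le1,
\qquad
\frac{\gamma d}{q}=2^{14}\,\frac{qs+qb}{d\varepsilon^2}
 \le2^{14}\,\frac{4+8}{C}\le1 .
\end{equation}

\smallskip
\noindent\textbf{One row.}
For $2\le r\le q$, the first bound in \eqref{eq:params} yields
$(s+rb)^{r-1}\le r(s+b)(4t)^{2-r}$. By Lemma~\ref{lem:row},
\begin{equation}\label{eq:onerow}
\E\,\phi(X_i)\preceq\sum_{r=2,4,\dots,q}(2t)^r(s+rb)^{r-1}S
\preceq4t^2(s+b)\Big(\sum_{r=2,4,\dots}r\,2^{2-r}\Big)S\preceq\gamma S,
\end{equation}
because the last series equals $32/9$.

\smallskip
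\noindent\textbf{All rows.}
Take new independent random signs $\eta_1,\dots,\eta_d$, and let
$W_i=\eta_1X_1+\dots+\eta_iX_i$ and $F_i=\E\tr\phi(W_i)$, with $W_0=0$ and
$F_0=0$. Apply Lemma~\ref{lem:update} conditionally on the independent matrices
$W_{i-1}$ and $X_i$. Since $\phi(W_{i-1})\succeq0$, $\tr S\le s$ and
$S\preceq I$, the bound \eqref{eq:onerow} gives
\[
F_i\le F_{i-1}+\gamma s+\gamma F_{i-1},
\qquad\text{that is,}\qquad F_i+s\le(1+\gamma)(F_{i-1}+s).
\]
Hence $F_d\le se^{\gamma d}\le se^q$ by \eqref{eq:params}, and
$\E\|W_d\|^q\le q!\,F_d\le s(eq)^q$.

\smallskip
\noindent\textbf{Tail bound.}
Let $(X_i')$ be an independent copy of $(X_i)$. The differences $X_i-X_i'$ are
independent and symmetric in law, so Jensen's inequality and the triangle
inequality give
\[
\E\|t\Delta\|^q\le\E\Big\|\sum_i(X_i-X_i')\Big\|^q
=\E\Big\|\sum_i\eta_i(X_i-X_i')\Big\|^q\le2^q\,\E\|W_d\|^q\le s(2eq)^q .
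\]
Finally, $td\varepsilon/2=16q$ and $e^2<8$, so by Markov's inequality
\[
\Prob\{\|\Delta\|>d\varepsilon/2\}\le\frac{s(2eq)^q}{(16q)^q}
=s\Big(\frac e8\Big)^q\le se^{-q}<\rho .\qedhere
\]
\end{proof}

\end{document}
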